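# Functional, Hence Actual?

Claude

*Autonomous unpublished manuscript*

# A Counterexample and a Short Proof of Two Corrected Inclusions

## ABSTRACT

Meliou, Gatterbauer, Moore and Suciu introduced *functional causes* in Boolean networks. Their main structural theorem says that, among input variables, counterfactual causes are functional causes and functional causes are Halpern–Pearl *actual causes*. We show that the second inclusion is false as printed, by a network with six nodes.

We then derive two corrected forms from one short lemma, both for all finite acyclic Boolean networks. (i) With functional causes unchanged, the theorem holds for the *original* (2001) Halpern–Pearl definition. (ii) With the *updated* (2005) definition of the printed statement, it holds once all occurrences of the other inputs are dissociated. On trees and on monotone networks, this extra dissociation does not change the causes, so there we obtain the theorem exactly as printed.

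## 1. INTRODUCTION

To check the Halpern–Pearl (HP) definition of cause, one must intervene on the internal nodes of a network. Functional causality [11] replaces these interventions by tests on the inputs of a formula, which suits the explanation of query answers. The link between the two notions is Theorem 3.1 of [11], which asserts for input variables that

$$\text{counterfactual}\;\Longrightarrow\;\text{functional}\;\Longrightarrow\;\text{actual}.$$

Our aim is a simple proof of this link. A proof of the printed statement in full is impossible, because of the following network.

EXAMPLE 1.1 (AUDITED SUPPLY). *A machine draws power from a main supply $A$ or a battery $X$. A register $B$ records the state of $A$, and an audit $C$ stops the machine if the record is wrong:*

$$B=A,\qquad C=(A\equiv B),\qquad D=A\vee X,\qquad Y=C\wedge D.$$

*Both supplies are on, so all six nodes have value 1. Is the battery a cause of the machine running ($Y=1$)?*

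*The battery matters only when $A$ is off. Functional causality switches $A$ off at the input. The register follows, the audit passes, and $X=1$ is a cause. The updated HP definition also tests interventions under which $A$ and $B$ disagree. Then the audit fails, and $X=1$ is not a cause.*

What survives rests on one observation. Holding a node at its actual value is the same as restoring the leaves below it in the formula, *provided that their variables are used nowhere else*. The idea of restoring leaves comes from the argument in [11]. We isolate the condition that makes it valid and apply it directly to the formula tree.

**Summary and outline.** Section 2 gives the definitions and states the counterexample. Section 3 presents the corrected theorem (Sect. 3.1), shows in what sense full dissociation is forced (Sect. 3.2), and notes that hardness is unaffected (Sect. 3.3). Section 4 treats monotone networks, where one lemma gives the printed inclusion and three further theorems of [11]. Related work is in Sect. 5. The appendix contains complete proofs, which use no result of [11].

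## 2. CAUSALITY

This section recalls the three notions of cause compared in [11] and adds one variant.

**General notions.** A *causal model* is a finite directed acyclic network of Boolean variables. Nodes without parents are *inputs*. Each other node $N$ is an arbitrary Boolean function $F_N$ of its parents. An actual assignment to the inputs gives each node $N$ an *actual value* $n^0$. We fix an input $X$ and a node $Y$, and the *effect* $\phi$ is the event $Y=y^0$. The *causal path* consists of $X$ and its descendants.

An *intervention* $[\vec R\leftarrow\vec r]$ replaces the nodes of $\vec R$ by constants. To *reset* a node is to set it to its actual value, and to *invert* it is to set it to the other value. Inputs that are not mentioned keep their actual values.

The formula $\Phi_N$ is the leaf $N$ if $N$ is an input. It is $F_N(\Phi_{N_1},\dots,\Phi_{N_k})$ if $N$ has parents $N_1,\dots,N_k$. We view $\Phi=\Phi_Y$ as a tree, and call its subtrees that arise from $N$ the *occurrences* of $N$. To compute $Y$ under an intervention, replace the outermost occurrences of the intervened nodes by their constants and evaluate the tree.

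### 2.1 Counterfactual Causes

DEFINITION 2.1 (COUNTERFACTUAL CAUSE). *$X=x^0$ is a counterfactual cause (CC) of $\phi$ if inverting $X$ changes $Y$.*

### 2.2 Actual Causes

DEFINITION 2.2 (ACTUAL CAUSE [8, 9]). *$X=x^0$ is an actual cause (AC) of $\phi$ if there are a partition $(\vec Z,\vec W)$ of the nodes with $X\in\vec Z$, and values $\vec w$ for $\vec W$, such that:*

AC2(a). $[X\leftarrow\neg x^0,\ \vec W\leftarrow\vec w]\Rightarrow\neg\phi$.

AC2(b). $[X\leftarrow x^0,\ \vec W'\leftarrow\vec w,\ \vec Z'\leftarrow\vec z^{\,0}]\Rightarrow\phi$ *for all $\vec W'\subseteq\vec W$ and $\vec Z'\subseteq\vec Z$.*

*The pair $(\vec W,\vec w)$ is then a witness. If AC2(b) is required only for $\vec W'=\vec W$, we speak of an original actual cause ($AC^o$).*

AC is the updated definition [9], reproduced in [11, Def. 2.4]. $AC^o$ is the conference definition [8]; see [5] for a comparison. The remaining HP conditions hold automatically here. Cause and effect are both actual. Minimality holds because, for an empty cause, (a) would contradict (b) with $\vec W'=\vec W$ and $\vec Z'=\emptyset$.

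### 2.3 Functional Causes

A *dissociation* $\Psi$ of $\Phi$ renames each leaf $A\neq X$ to one of several *copies* $A_1,A_2,\dots$, all with actual value $a^0$. It is *full* if no copy is used twice. It is a *dissociation expression* (DE) [11, Def. 2.8] if it obeys this rule:

> (DE) If one of two arguments of the same operator contains $X$, the two share no variable other than $X$.

DEFINITION 2.3 (SUPPORT). *A set $\vec S$ of inputs other than $X$ is a support for $\Psi$ if:*

FC2(a). *Inverting $\vec S\cup\{X\}$ changes the value of $\Phi$.*

FC2(b). *Inverting any set of copies of members of $\vec S$ leaves $\Psi$ at the value $y^0$.*

DEFINITION 2.4 (FUNCTIONAL CAUSE). *$X=x^0$ is a functional cause (FC) of $\phi$ if there is a support for the DE with fewest variables. It is a strong functional cause (SFC) if there is a support for the full dissociation. We call the latter a strong support.*

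FC is Definition 2.11 of [11]. That definition is phrased with multilinear polynomials, but it evaluates them only at Boolean points, where they equal the formulas. Our positive results hold for every choice of DE, so we need no uniqueness theorem for the smallest one.

**Shortcomings of the printed inclusion.** In Example 1.1 the smallest DE is

$$\Psi=(A_1\equiv A_1)\wedge(A_2\vee X).$$

Rule (DE) does not separate the two uses of $A$ in the audit, whereas an intervention on $B$ does.

PROPOSITION 2.5 (COUNTEREXAMPLE). *In Example 1.1, $X=1$ is a functional cause of $Y=1$ and is not an actual cause. Hence Theorem 3.1 of [11] is false as printed. It also fails for networks of NOT gates and binary AND and OR gates.*

Appendix B rules out every witness and locates the gap in the earlier proof.

## 3. FORMAL PROPERTIES

### 3.1 $CC\subseteq FC\subseteq AC^o$ and $CC\subseteq SFC\subseteq AC$

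Call a subtree of $\Psi$ *private* if no variable other than $X$ appears both inside and outside it.

LEMMA 3.1 (RESET). *Let $\vec S$ be a support for a dissociation $\Psi$, and let $\vec T\subseteq\vec S$. Let $\vec R$ be a set of nodes, disjoint from $\vec T$, all of whose occurrences are private. Then $\phi$ holds when $\vec T$ is inverted and $\vec R$ is reset.*

In the full dissociation all occurrences are private. In a DE, the occurrences of nodes on the causal path are private. These two facts give the two corrections.

THEOREM 3.2 (CORRECTED RELATIONSHIP). *For every causal model and every input $X$:*

(i) *A counterfactual cause is a strong functional cause, and a strong functional cause is a functional cause.*

(ii) *A strong functional cause is an actual cause. Any strong support, inverted, is a witness.*

(iii) *A functional cause is an original actual cause. Moreover, $(\vec W,\vec w)$ can be chosen so that AC2(b) also holds for every $\vec W'$ that contains the parents of each of its members.*

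If the DE is already full, then FC and SFC coincide.

COROLLARY 3.3 (TREES). *The printed chain $CC\subseteq FC\subseteq AC$ holds whenever the smallest DE repeats no variable other than $X$. In particular, it holds on tree networks with arbitrary gates.*

**Comparison with the earlier argument.** The proof in [11, App. C.1] translates interventions into values of a potential function on a second network, using sets of ancestors. Lemma 3.1 replaces that translation by one evaluation of the formula tree. For part (ii), the causal path and the inferred values of internal nodes disappear as well, since the witness is the support itself.

### 3.2 Causal Network Expansion

A *copy node* on an edge passes the value of the tail unchanged to the head. Inserting one adds only identity operators to $\Phi$, so it does not affect supports. Insensitivity to such changes is a design goal of [11, Sect. 3.2].

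PROPOSITION 3.4 (COPY NODES). *Let $M^+$ be the model $M$ with a copy node on every edge, and let $\vec S$ be a set of inputs other than $X$. Then $\vec S$ is a strong support in $M$ if and only if $(\vec S,\neg\vec s^{\,0})$ is a witness for AC in $M^+$.*

So suppose that a notion of support is unaffected by copy nodes, and that its supports, inverted, are always witnesses. Then it can accept only strong supports. In this sense, part (ii) of Theorem 3.2 is best possible.

Adding edges is a different matter. Theorem 3.3 of [11] claims that expansion never creates a functional cause, and this also needs a restriction. Take $A=X=1$, $U=\neg A\wedge X$ and $Y=A\vee U$. The only candidate support is $\{A\}$. It fails when $A_1$ alone is inverted in $A_1\vee(\neg A_2\wedge X)$. Now add the edge $X\to Y$ and put $Y=A\vee U\vee X$. The function of the inputs is unchanged, so this is an edge expansion [11, Def. C.2], but $\{A\}$ has become a support.

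### 3.3 Complexity

The NP-hardness reduction of [11, Thm. 3.8] applies equally to strong functional causes. Let $Y=X\vee G$ with $x^0=1$, where $G$ is a DNF without $X$. Then FC2(b) holds for every dissociation, and FC2(a) can be met exactly when $G$ is not a tautology.

## 4. EXPLAINING QUERY RESULTS

The lineage of a query without negation is computed by a *monotone* network, in which every $F_N$ is nondecreasing. The cases $y^0=1$ and $y^0=0$ are the WHY SO? and WHY NO? questions of [11].

Let $\vec P$ be the set of inputs whose actual value is $y^0$. Call $\vec Q\subseteq\vec P$ *sufficient* if $\Phi=y^0$ when the inputs in $\vec Q$ have value $y^0$ and all others have value $\neg y^0$.

LEMMA 4.1 (MONOTONE NETWORKS). *In a monotone network the following are equivalent:*

1. *$X=x^0$ is a functional cause.*
2. *$X$ belongs to a minimal sufficient set.*
3. *$X=x^0$ is a strong functional cause.*

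COROLLARY 4.2 (POSITIVE QUERIES).

(a) *The printed chain $CC\subseteq FC\subseteq AC$ holds on monotone networks.*

(b) *Two monotone networks with the same inputs, actual assignment and output function have the same functional causes.*

(c) *For positive DNF and positive CNF formulas, functional causality is decidable in polynomial time.*

Part (b) contains Theorem 3.4 of [11], where negation is excluded from both networks. Part (c) gives its Theorems 3.13 and 3.14. Lemma 4.1 replaces the induction over expansions and the separate normal-form analyses used there.

## 5. RELATED WORK

**Causality.** The closest work is [11]. Its proof of Theorem 3.1 already simulates a reset by removing the inputs below the reset nodes from the inverted set. Lemma 3.1 is that idea with an explicit hypothesis, and Theorem 3.2(iii) uses the same pair $(\vec W,\vec w)$ as [11]. We know of no other proof of the inclusion and no earlier counterexample. Example 1.1 joins two familiar networks, both discussed in [11]: McDermott's Shock C [10] and the disjunction of two causes. The effect of added variables on HP causes is studied in [6, 7].

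**Monotone models.** Membership in a minimal sufficient set is a form of Wright's NESS test [13]. Meliou et al. later characterized causes for conjunctive queries, under a simpler definition, by non-redundant terms of the lineage [12, Thm. 3.2]. Caltais, Lopuhaä-Zwakenberg and Stoelinga show that, in AND/OR networks, the members of a minimal cut set that has occurred are actual causes [3, Thm. 9]. Section 4 is close to both results. Its purpose is to connect the criterion with the definition in [11].

**Other.** Letting the occurrences of an input vary independently is the principle of ternary circuit simulation [4], and the audit $A\equiv A$ is a static hazard in that language. Separate treatment of occurrences also appears in the causal analysis of Beer et al. [1]. The fact about minimal hitting sets proved for Corollary 4.2(c) is standard in hypergraph theory [2].

## 6. CONCLUSIONS AND FUTURE WORK

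Functional causes refine original HP causes in all finite acyclic Boolean networks. They refine updated HP causes on trees and on monotone networks, but not in general. Full dissociation restores that inclusion in general. We have not determined exactly which network graphs satisfy the printed inclusion for every choice of gates.

# APPENDIX

## A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $X$, $Y$, $\phi$ | Candidate input, effect node, and the event $Y=y^0$ |
| $\Phi$, $\Psi$ | Formula tree of $Y$, and a dissociation of it |
| $\vec S$, $(\vec W,\vec w)$ | Support, and HP witness |
| CC, FC, SFC | Counterfactual, functional and strong functional causes |
| AC, $AC^o$ | Updated and original HP causes |

## B. DETAILS SECTION 2

PROOF PROP. 2.5 (COUNTEREXAMPLE). Here $\Phi=(A\equiv A)\wedge(A\vee X)$. Rule (DE) requires exactly that the last $A$ be named differently from the first two. So the smallest DE is $(A_1\equiv A_1)\wedge(A_2\vee X)$. It equals 1 whenever $X=1$, and $\Phi=0$ at $A=X=0$. Thus $\{A\}$ is a support.

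Suppose that $(\vec W,\vec w)$ is a witness for AC. For $N\in\{A,B\}$, let $t_N$ be the value that $\vec w$ gives to $N$ if $N\in\vec W$, and let $t_N=1$ otherwise. By AC2(b), setting either or both of $A,B$ to their $t$-values leaves $Y=1$.

If $t_A=1$, then $A=1$ under $[\vec W\leftarrow\vec w]$. The only child of $X$ is $D$, which then does not depend on $X$, whether or not $D\in\vec W$. So AC2(a) contradicts AC2(b) with $\vec W'=\vec W$ and $\vec Z'=\emptyset$. Hence $t_A=0$.

If $t_B=0$, set $B$ alone to its $t$-value. If $t_B=1$, set both $A$ and $B$ to their $t$-values. In either case $A\neq B$, so $Y=0$, a contradiction.

The same proof applies when $C$ is computed by a circuit for $(A\wedge B)\vee(\neg A\wedge\neg B)$ and $B$ is computed from $A$ by two NOT gates. The smallest DE still uses a single copy of $A$ below $C$. □

**The gap in the earlier proof.** The argument in [11, App. C.1] keeps only the inputs of $\vec W'$, and so overlooks interventions on its other nodes. In Example 1.1 it chooses $\vec W=(A,B,C)$ and $\vec w=(0,0,1)$. For $\vec W'=\{B\}$ it inverts no input and concludes $Y=1$, although $[B\leftarrow0]$ gives $Y=0$.

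## C. DETAILS SECTION 3

### C.1 Functional vs Actual Causes

PROOF LEMMA 3.1 (RESET). Invert those leaves of $\Psi$ that are copies of members of $\vec T$ and lie in no occurrence of a node of $\vec R$. By privacy, leaves with the same variable are treated alike, so the value is $y^0$ by FC2(b). The occurrences of nodes of $\vec R$ contain no inverted leaf, so they compute their actual values. Outside them, exactly the leaves from $\vec T$ are inverted. This evaluation therefore computes $Y$ under the stated intervention. □

PROOF THEOREM 3.2 (CORRECTED RELATIONSHIP).

(i) For a counterfactual cause, $\emptyset$ is a strong support. A strong support is a support for every dissociation, because inverting a copy means inverting a set of leaves.

(ii) Let $\vec S$ be a strong support, and take $\vec W=\vec S$ and $\vec w=\neg\vec s^{\,0}$. Then AC2(a) is FC2(a). All subtrees of the full dissociation are private, so AC2(b) is Lemma 3.1 with $\vec T=\vec W'$ and $\vec R=\vec Z'\cup\{X\}$.

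(iii) Let $\vec S$ be a support for a DE, and let $\vec Z$ be the causal path. An occurrence of a node of $\vec Z$ contains $X$. It is therefore private: if it shared another variable with an outside leaf, (DE) would fail at the operator where their branches meet.

Let $\vec W$ consist of the remaining nodes, and let $\vec w$ be their values when $\vec S$ is inverted. Suppose that $\vec W'\subseteq\vec W$ is closed under taking parents, as $\vec W$ itself is. Once $\vec S\cap\vec W'$ is inverted, all nodes of $\vec W'$ take their $\vec w$-values, whatever is done outside $\vec W'$. So $[\vec W'\leftarrow\vec w]$ may be replaced by this inversion. Now AC2(a) is FC2(a), and AC2(b) for $\vec W'$ is Lemma 3.1 with $\vec T=\vec S\cap\vec W'$ and $\vec R=\vec Z'\cup\{X\}$. □

### C.2 Copy Nodes

PROOF PROP. 3.4 (COPY NODES). A strong support in $M$ is one in $M^+$, so it gives a witness by Theorem 3.2(ii).

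Conversely, let $(\vec S,\neg\vec s^{\,0})$ be a witness in $M^+$. Then FC2(a) holds. Call a node $N$ of $M$ *unstable* if inverting some leaves from $\vec S$ changes the value of $\Phi_N$. We must show that $Y$ is not unstable.

Invert $\vec S$ in $M^+$. We make every unstable node take its non-actual value, in topological order, by resetting copy nodes. The unstable inputs are the members of $\vec S$, which are already inverted.

For any other unstable $N$, choose an inversion of leaves from $\vec S$ that changes $\Phi_N$. The parents whose subformulas it changes are unstable, so they already have non-actual values. Reset the copy nodes on the edges from all other parents to $N$. Then $F_N$ receives the same arguments as under the chosen inversion, so $N$ takes its non-actual value. No earlier node is affected.

If $Y$ were unstable, these resets would violate AC2(b). □

## D. DETAILS SECTION 4

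PROOF LEMMA 4.1 (MONOTONE NETWORKS). Exchanging 0 and 1 at every node preserves monotonicity, so assume $y^0=1$. Write $\Phi(\vec Q)$ for the value of $\Phi$ when exactly the inputs in $\vec Q$ are true.

(1 ⇒ 2) Let $\vec S$ be a support and put $\vec Q=\vec P\setminus\vec S$. Inverting all copies of $\vec S\cap\vec P$ shows that $\Phi(\vec Q)=1$, by FC2(b). The inputs that are true in FC2(a) include $\vec Q\setminus\{X\}$, so $\Phi(\vec Q\setminus\{X\})=0$. Hence every minimal sufficient subset of $\vec Q$ contains $X$.

(2 ⇒ 3) Let $\vec Q\ni X$ be a minimal sufficient set and put $\vec S=\vec P\setminus\vec Q$. Minimality gives FC2(a). Whichever leaves from $\vec S$ are inverted, all leaves from $\vec Q$ stay true, so monotonicity gives FC2(b).

(3 ⇒ 1) This is Theorem 3.2(i). □

PROOF COROLLARY 4.2 (POSITIVE QUERIES). Part (a) follows from Lemma 4.1 and Theorem 3.2. Part (b) holds because sufficient sets depend only on the function and the assignment.

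For (c), exchanging 0 and 1 turns a positive CNF into a positive DNF, so consider a DNF and view its terms as sets. If $y^0=1$, the minimal sufficient sets are the minimal terms contained in $\vec P$.

If $y^0=0$, the sufficient sets are the subsets of $\vec P$ that meet every member of $\mathcal E=\{t\cap\vec P: t\text{ a term}\}$. We claim that $X$ lies in a minimal sufficient set exactly when it lies in a minimal member of $\mathcal E$. If $\vec Q\ni X$ is minimal sufficient, then $\vec Q\setminus\{X\}$ misses some minimal member, which must therefore contain $X$. Conversely, if $X$ lies in a minimal member $e$, then $(\vec P\setminus e)\cup\{X\}$ is sufficient and $\vec P\setminus e$ is not. A minimal sufficient subset of the former thus contains $X$.

In both cases, pairwise comparison of polynomially many sets decides whether $X=x^0$ is a functional cause. □
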